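\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\MWB}{\mathrm{MWB}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Lower Bounds on Forbidden Sets]{Polynomial Lower Bounds on Forbidden Sets for the Matroid Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forbidden Sets of size $k$, as defined by Soto, Turkieltaub and Verdugo, certify a competitive ratio of order $1/k$ for the Matroid Secretary Problem. Size $2$ suffices on the Hat Graph, even for an algorithm that cannot see the vertices. We ask what happens when the claws of the hat are made longer. For algorithms that only have an independence oracle on the elements seen so far, the optimal size on hats with claws of length $\ell\ge2$ and pendant edges is exactly $\ell$. By hiding such a hat in the binary projective geometry of rank $r$, we prove that this matroid needs Forbidden Sets of size $\Omega(r^{1/7}/\log r)$, even if the matroid and the weights are known in advance. The technique therefore cannot certify a constant ratio on binary matroids, although the ratio $1/e$ is now known to be attainable. We also show that size $O(r/\log r)$ suffices on every matroid of rank $r$.
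\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
We first recall the problem, the proof technique that we study, and the graph that prompts our question.

\subsection{Matroid Secretary Problem}
In the Classical Secretary Problem, weighted elements arrive in random order, and an algorithm may accept one of them at the moment it arrives. The heaviest can be chosen with probability $1/e$, which is asymptotically optimal \cite{Dynkin}. In the Matroid Secretary Problem (MSP) of Babaioff et al.\ \cite{BIK}, the algorithm may accept any independent set of a matroid.

Singla \cite{Singla} recently showed that each element of the max-weight basis can be accepted with probability $1/4$ on every matroid. The constant $1/e$ was reached for linear matroids in \cite{ABHM,BDLSV}, and for all matroids by Huang \cite{Huang}. The algorithms of Singla and Huang access the matroid only through an independence oracle on the elements that have arrived.

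\subsection{Forbidden Sets}
Before these results, strong guarantees for many classes came from the Forbidden Sets technique of Soto et al.\ \cite{STV}. An algorithm has Forbidden Sets of size $k$ if an optimal element is sure to be accepted whenever each earlier arrival after the sample avoids a list of $k$ elements. Size $1$ suffices for transversal matroids, size $2$ for graphic matroids, and size $3$ for laminar matroids. These algorithms use a representation of the matroid, such as the endpoints of each edge.

Barriers are known for greedy algorithms \cite{BBSW} and for reductions to partition matroids \cite{BBSW,AKKO}. For Forbidden Sets, the only published lower bound we know is due to Park \cite{Park}. It excludes size $1$ on graphic matroids for a restricted variant, called Strong Forbidden Sets. Park conjectured that size $1$ is also impossible without the restriction.

\subsection{Hat Graph}
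The Hat Graph \cite{BIK,BBSW} has an edge $e_\infty$ whose ends are joined by many paths of length two, called claws. Park \cite{Park} extended the Virtual Algorithm of \cite{BIKK} to matroids and showed that it has Forbidden Sets of size $2$ on this graph, with its usual weights. The same algorithm fails once the claws are modified.

The Virtual Algorithm never looks at a vertex. This raises a question: \emph{can any algorithm that does not see the vertices keep its Forbidden Sets small when the claws get longer?} Such algorithms can be constant competitive \cite{DPPP,Singla}, so the competitive ratio itself presents no obstacle.

\subsection{Overview of the Paper}
The answer is no, and the obstruction carries over to matroids that are fully known. After setting up the framework, we prove the following.
\begin{enumerate}
\item For oracle algorithms on hats with claws of length $\ell\geq2$ and pendant edges, the optimal size is exactly $\ell$. Some such hats with at most $n$ edges need size $\Omega(n^{1/4}/\log n)$ (Theorem \ref{thm:hat}).
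\item The binary projective geometry of rank $r$ needs size $\Omega(r^{1/7}/\log r)$, for every algorithm and every choice of distinct weights (Theorem \ref{thm:binary}). This is our main result.
\item On every matroid of rank $r$, an oracle algorithm that knows $r$ attains size $O(r/\log r)$ (Theorem \ref{thm:upper}).
\item Size $1$ is impossible on a known graph with six edges, as Park conjectured (Theorem \ref{thm:one}).
\end{enumerate}
We use the definition of \cite{STV,Park}, in which a forbidden list is a function of \emph{sets} of elements. The labeling schemes of B\'erczi et al.\ \cite{BLSV} may also depend on the order of later arrivals, and our lower bounds do not cover them.

\section{Preliminaries}
This section fixes the notation and states the definition of Forbidden Sets.

\subsection{Matroids and Algorithms}
Let $\M$ be a matroid on a finite universe $\U$ with distinct weights. We write $\MWB(Y)$ for the max-weight basis of $Y\subseteq\U$. An element $u\in Y$ belongs to $\MWB(Y)$ exactly when the heavier elements of $Y$ do not span it, or equivalently when it is not the lightest element of a circuit in $Y$. We abbreviate $Y\cup\{u\}$ and $Y\setminus\{u\}$ to $Y+u$ and $Y-u$.

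Elements arrive at independent uniform times in $[0,1]$. For a fixed $p\in(0,1)$, those arriving before time $p$ form the sample $S$ and are rejected. The accepted set must be independent. The \emph{view} of $u$ consists of $u$ and all elements that arrived before it.

An \emph{oracle algorithm} learns only the names, arrival times and relative weights of the elements that have arrived, and which subsets of them are independent. It may know the isomorphism type of $\M$ in advance.

\subsection{Definition of Forbidden Sets}
\begin{definition}[From \cite{STV}]\label{def:forbidden}
A \emph{family of size $k$} assigns a set $\F(X,Y,u)\subseteq X$ of at most $k$ elements to each triple with $Y\subseteq\U$, $u\in\MWB(Y)$ and $X\subseteq Y-u$. An element $u\notin S$ with view $Y$ is \emph{forced} if $u\in\MWB(Y)$ and every $x\in(Y-u)\setminus S$, with view $X$, satisfies $x\notin\F(X,Y,u)$. An algorithm has \emph{Forbidden Sets of size $k$} on an instance if, for some family of size $k$, it always accepts all forced elements.
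\end{definition}

We put $\F(X,Y,u)=\emptyset$ when $u\notin\MWB(Y)$. The sets are \emph{Strong} \cite{Park} if $\F(X,Y,u)=X\cap\F(Y,u)$ for a set $\F(Y,u)$ of at most $k$ elements. Letting the family depend on private coins of the algorithm does not affect our lower bounds, since the coins can be fixed.

\begin{theorem}[From \cite{STV}]\label{thm:stv}
With a suitable $p$, an algorithm with Forbidden Sets of size $k$ accepts each element of $\MWB(\U)$ with probability at least $1/e$ if $k=1$, and at least $k^{-k/(k-1)}$ if $k\ge2$.
\end{theorem}

\section{Framework for Lower Bounds}
We first remove the algorithm from the problem by reversing time. We then define the hats and describe how to force one of their circuits. Finally, we analyze a random process that both of our lower bounds for large $k$ will use.

\subsection{Safe Families}
A \emph{deletion sequence} of $Y\subseteq\U$ is a sequence $x_1,\dots,x_s$ of distinct elements of $Y$. It represents the run in which $Y\setminus\{x_1,\dots,x_s\}$ is the sample and the next arrivals are $x_s,\dots,x_1$. The view of $x_i$ is then $Y_i=Y\setminus\{x_1,\dots,x_{i-1}\}$.

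For $j>i$, we say that $x_i$ \emph{forbids} $x_j$ if $x_j\in\F(Y_j,Y_i,x_i)$. Thus $x_i$ is forced exactly when it lies in $\MWB(Y_i)$ and forbids no later term.

\begin{definition}
A family is \emph{safe} if the forced elements of every deletion sequence are independent.
\end{definition}

\begin{lemma}\label{lem:safe}
If an algorithm has Forbidden Sets of size $k$, then its family is safe. Moreover, suppose that an oracle algorithm has Forbidden Sets of size $k$ on several matroids with a common universe and common weights. Then their safe families can be chosen so that $\F(X,Y,u)$ is the same in all of these matroids in which $Y$ is independent.
\end{lemma}
\begin{proof}
The run represented by a deletion sequence has positive probability, and the algorithm accepts its forced elements. This proves the first claim.

For the second, take a set $Y$ and choose one of the matroids in which it is independent, if there is any. Use that matroid's sets $\F(\cdot,Y,\cdot)$ in every other matroid in which $Y$ is independent. These sets only constrain the decision on an element whose view is $Y$, and up to that decision the algorithm cannot distinguish the matroids. Definition \ref{def:forbidden} therefore still holds, and the first claim applies.
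\end{proof}

\subsection{Long Hat Graph}
\begin{definition}
For $\ell\ge2$, the \emph{Long Hat Graph} $H(T,\ell,N)$ consists of an edge $e_\infty$, of $T$ internally disjoint paths $C_1,\dots,C_T$ of length $\ell$ between the ends of $e_\infty$, and of $N$ pendant edges. The paths are called \emph{claws}, and the edge set is denoted by $E$.
\end{definition}

The circuits are the sets $C_j+e_\infty$ and $C_i\cup C_j$ with $i\ne j$. The Hat Graph is $H(T,2,0)$.

The idea is as follows. If we delete $e_\infty$ and then break every claw, the edges of the claw broken last have independent views, so they cannot tell their own claw from the pendant edges. Blocking that claw is left to $e_\infty$. But many orders of deletion lead to the same set, and $\F(X,E,e_\infty)$ has to serve all of them.

To make this precise, choose disjoint ordered sets $B_1,\dots,B_T\subseteq E-e_\infty$, called \emph{blocks}, such that $B_j$ meets $C_j$ and no other claw. Put
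\[
X_0=(E-e_\infty)\setminus(B_1\cup\dots\cup B_T).
\]
Both $X_0+e_\infty$ and each $X_0\cup B_j$ are independent. A \emph{route} for $C_j$ is a deletion sequence of $E$ consisting of $e_\infty$, then the edges of the other blocks in any order, and then $B_j$ in its own order. The claw $C_j$ is \emph{open} if it has a route on which $e_\infty$ forbids no edge.

Given a deletion sequence $w=(w_1,\dots,w_s)$ of $X_0$, write $X_i=X_0\setminus\{w_1,\dots,w_i\}$. We say that $e_\infty$ \emph{survives} $w$ if $w_i\notin\F(X_{i-1},E,e_\infty)$ for all $i$. A claw is \emph{finished} if it is disjoint from $X_s$.

\begin{lemma}\label{lem:route}
Suppose that $e_\infty\in\MWB(E)$, that $e_\infty$ survives $w$, and that $C_j$ is open and finished. Suppose also that no edge forbids another in the deletion sequence $(B_j,w)$ of $X_0\cup B_j$. Then the family is not safe.
\end{lemma}
\begin{proof}
Take a route showing that $C_j$ is open, and append $w$. Every route leaves the same set $X_0$, so $e_\infty$ is forced. Each edge of $C_j$ occurs in the final part $(B_j,w)$. Its view is independent and it forbids no later term, so it is forced too. Hence the circuit $C_j+e_\infty$ is forced.
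\end{proof}

\subsection{Stripping the Claws}
We obtain $w$ from the following process. Give the edges of $X_0$ distinct labels from a set $\Lambda$ with $|\Lambda|=|X_0|$. A \emph{guard of size $K$} is a function that assigns at most $K$ labels to each sequence of distinct labels.

Attach an independent Poisson clock of rate $1$ to each claw edge of $X_0$. When the clock of a remaining edge rings, delete the edge unless its label is \emph{guarded}, meaning that the guard assigns it to the sequence of labels deleted so far. Stop at time $\tau$. We call this process \emph{stripping}.

\begin{lemma}\label{lem:strip}
Let $w$ be the sequence produced by stripping.
\begin{enumerate}
\item For any fixed labels, guard and family of size $k$, the edge $e_\infty$ survives $w$ with probability at least $e^{-k\tau}$.
\item Fix $X_0$, $\Lambda$ and a guard of size $K$, and let the labeling be a uniformly random bijection. If $X_0$ contains $n_0\ge1$ pendant edges, then
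\[
\Pr[\text{at least $d$ claws are unfinished}]\le\binom{T}{d}\Big(\ell e^{-\tau}+\frac{\ell K}{n_0}\Big)^d.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $h$ be the number of clocks. If $h<k$, then no clock rings with probability $e^{-h\tau}\ge e^{-k\tau}$. Otherwise, the total number $R$ of rings is Poisson with mean $h\tau$, and each ring belongs to an independent uniform clock. Given the previous rings, it falls in the current set $\F(X_i,E,e_\infty)$ with probability at most $k/h$. So $e_\infty$ survives with probability at least $\E[(1-k/h)^R]=e^{-k\tau}$.

(2) Fix a set $D$ of $d$ claw edges of $X_0$, and consider the modified process that ignores their clocks. Condition on all clocks and on the labels of the claw edges outside $D$. This determines the guarded labels of the modified process at every moment.

If the true process deletes no edge of $D$, then the two processes coincide. In that case, each edge of $D$ whose clock rings has its label in a determined set of at most $K$ labels, namely those guarded at its first ring. The labels of $D$ are drawn without replacement from $n_0+d$ labels. So if $a$ clocks of $D$ ring, this has conditional probability at most $(K/n_0)^a$. Averaging over the clocks, all of $D$ remains with probability at most $(e^{-\tau}+K/n_0)^d$. Now take a union bound over $d$ claws and one edge in each.
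\end{proof}

\section{Results}
\subsection{Oracle Algorithms on the Long Hat Graph}
In this part we find the optimal size for oracle algorithms on hats. We start with the upper bound, and then show that many claws are open.

\begin{proposition}\label{prop:hatupper}
There is an oracle algorithm with Strong Forbidden Sets of size $\ell$ on every $H(T,\ell,N)$, for all distinct weights.
\end{proposition}
\begin{proof}
For $u\in\MWB(Y)$, consider the circuits of $Y$ through $u$.
\begin{enumerate}
\item If there are none, let $\F(Y,u)=\emptyset$.
\item If they have a common element other than $u$, let $\F(Y,u)$ consist of the lightest such element.
\item Otherwise let $\F(Y,u)=C-u$, where $C$ is the one whose lightest element is heaviest.
\end{enumerate}
A circuit through a claw edge contains the whole claw. So rule (3) applies only to $e_\infty$, and $|\F(Y,u)|\le\ell$. The algorithm accepts an element $u\notin S$ with view $Y$ exactly when $u\in\MWB(Y)$ and $\F(Y,u)\subseteq S$.

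Suppose that it accepts a circuit. Rule (1) does not apply to the last edge of this circuit, and rule (2) would select an edge of the circuit, which is not a sample. So the last edge is $e_\infty$, the circuit is some $C_j+e_\infty$, and rule (3) selected a claw $C_i\subseteq S$. Since $e_\infty$ is not the lightest edge of either circuit, the lightest edge $x$ of $C_i\cup C_j$ lies in $C_j$.

Let $y$ be the last edge of $C_j$ to arrive. Its view $Y'$ contains the circuit $C_i\cup C_j$, and $y\in\MWB(Y')$, so $y\ne x$. The intersection of the circuits of $Y'$ through $y$ lies between $C_j$ and $C_i\cup C_j$. Hence $\F(Y',y)=\{x\}\not\subseteq S$, and $y$ was rejected. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:open}
Fix a family of size $k<\ell$ on $H(T,\ell,N)$, and put $\alpha=k/\ell$. Let $B_j=\{y_j\}$, where the edges $y_j\in C_j$ are uniform and independent. Then the number $Z$ of open claws satisfies
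\[
\E[Z]\ge(1-\alpha)T^{1-\alpha}.
\]
\end{lemma}
\begin{proof}
Delete $e_\infty$, and then the edges $y_j$ in a uniformly random order. When $i$ claws are intact, the next edge is uniform among their $i\ell$ edges. So $e_\infty$ forbids none of the $y_j$ with probability at least $\prod_{i=1}^T(1-\alpha/i)$. In that case the claw broken last is open. This claw is uniform and independent of $(y_1,\dots,y_T)$, so it is open with probability $\E[Z]/T$. By Bernoulli's inequality,
\[
\E[Z]\ge T\prod_{i=1}^T\Big(1-\frac\alpha i\Big)=(1-\alpha)\prod_{i=1}^{T-1}\Big(1+\frac{1-\alpha}{i}\Big)\ge(1-\alpha)\prod_{i=1}^{T-1}\Big(1+\frac1i\Big)^{1-\alpha},
\]
and the last product equals $T^{1-\alpha}$.
\end{proof}

\begin{theorem}\label{thm:hat}
Consider oracle algorithms that must work for every naming of the edges and all distinct weights.
\begin{enumerate}
\item For each $\ell\ge2$, the smallest size of Forbidden Sets attainable on all graphs $H(T,\ell,N)$ is exactly $\ell$.
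\item There are Long Hat Graphs with at most $n$ edges that need size $\Omega(n^{1/4}/\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (1) is Proposition \ref{prop:hatupper}. For the lower bounds, suppose that size $k$ is attainable on $H(T,\ell,N)$. Label $E-e_\infty$ by a uniformly random bijection to $\{1,\dots,|E|-1\}$, and give $e_\infty$ the label $|E|$. The label of an edge serves as its name and its weight, so $e_\infty\in\MWB(E)$. Choose safe families for all labelings as in Lemma \ref{lem:safe}, and choose the blocks $\{y_j\}$ as in Lemma \ref{lem:open}.

Strip the claws. After $w_1,\dots,w_i$ have been deleted, guard the labels of
\[
\bigcup_{j\le T}\F(X_i,X_0+y_j,y_j)\ \cup\ \bigcup_{h\le i}\F(X_i,X_{h-1},w_h).
\]
There are at most $K=kT\ell$ of them. All the views in this formula are independent. Hence, once we condition on the edges $y_j$ and their labels, the guard is a fixed function of the deleted labels, while the labeling of $X_0$ is still uniform. So Lemma \ref{lem:strip}(2) applies with $n_0=N$.

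The guard ensures that no edge forbids another in $(y_j,w)$, for any $j$. By Lemma \ref{lem:route}, if $Z\ge d$ and $e_\infty$ survives $w$, then at least $d$ claws are unfinished. Lemma \ref{lem:strip} now gives
\begin{equation}\label{eq:oracle}
\Pr[Z\ge d]\;e^{-k\tau}\le\binom Td\Big(\ell e^{-\tau}+\frac{\ell K}{N}\Big)^d.
\end{equation}
It remains to choose parameters that violate \eqref{eq:oracle}.

For (1), let $k=\ell-1$, $d=\ell$ and $T=\ell^{2\ell}$. Lemma \ref{lem:open} gives $\E[Z]\ge\ell$. Since $\E[Z]\le\ell-1+T\Pr[Z\ge\ell]$, we have $\Pr[Z\ge\ell]\ge1/T$. With $N=\lceil Ke^\tau\rceil$, inequality \eqref{eq:oracle} implies $e^\tau\le T(2T\ell)^\ell$. This fails for large $\tau$.

For (2), let $k$ be large, and put
\[
\tau=\lceil3\ln k\rceil,\qquad T=\ell=4k\tau,\qquad d=T/2,\qquad N=32\ell K.
\]
Then $e^\tau\ge32\ell$ and $\alpha=1/(4\tau)$. It follows that $\E[Z]\ge T(1-\alpha-\alpha\ln T)\ge3T/4$, so $\Pr[Z\ge T/2]\ge1/2$. Inequality \eqref{eq:oracle} implies $\frac12e^{-k\tau}\le2^T16^{-T/2}=16^{-k\tau}$, which is false. The graph has $O(k^4\log^3k)$ edges.
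\end{proof}

\subsection{Binary Projective Geometries}
Let $PG(r-1,2)$ be the matroid of the nonzero vectors of $\GF^r$. We now let the algorithm know the matroid, and we hide a Long Hat Graph inside it. Random linear embeddings were used by Cristi et al.\ \cite{CDKP} to pass between unknown and known binary matroids.

The previous guard no longer works. The vectors of the $y_j$, taken together with those of $X_0$, reveal the claws, so a guard that depends on them is not covered by Lemma \ref{lem:strip}(2). We will instead guard against a \emph{typical} block. To make the true blocks behave typically, we fill each one with claw edges and pendant edges in random order. The next lemma justifies this. It is a form of the standard fact that subset sums are good hash functions \cite{IN}.

For $\sigma\in\GF^r$, let $\mu_\sigma$ be the following distribution on $(\GF^r)^{2T}$. Choose a uniform $T$-subset $A$ of $\{1,\dots,2T\}$, and then a uniform tuple $\beta$ subject to $\sum_{a\in A}\beta_a=\sigma$.

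\begin{lemma}\label{lem:hash}
If $\B\subseteq(\GF^r)^{2T}$ has density $\delta$ and $\sigma$ is uniform, then $\E[(\mu_\sigma(\B)-\delta)^2]\le\delta\,2^{-T}$.
\end{lemma}
\begin{proof}
Let $f$ be the indicator of $\B$, with Fourier coefficients $\hat f(\eta)=\E_\beta[f(\beta)(-1)^{\eta\cdot\beta}]$. Write $\xi_A$ for the tuple that equals $\xi\in\GF^r$ on $A$ and $0$ elsewhere. Given $A$, the density of $\beta$ with respect to the uniform distribution is $\sum_\xi(-1)^{\xi\cdot\sigma+\xi_A\cdot\beta}$. Therefore
\[
\mu_\sigma(\B)-\delta=\sum_{\xi\ne0}(-1)^{\xi\cdot\sigma}\,\E_A[\hat f(\xi_A)].
\]
By orthogonality and Jensen's inequality, its mean square is at most $\sum_{\xi\ne0}\E_A[\hat f(\xi_A)^2]$. The tuples $\xi_A$ with $\xi\ne0$ are distinct. So Parseval's identity bounds this sum by $\delta/\binom{2T}{T}\le\delta\,2^{-T}$.
\end{proof}

We now set up the experiment. Let $k$ be large, and put
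\[
\tau=\lceil3\ln k\rceil,\quad T=4k\tau,\quad \ell=2T^2,\quad m=T\ell,\quad K=2^{11}kTm,\quad N=2^{10}\ell K.
\]
Then $e^\tau\ge2^9\ell$ and $N=2^{23}kT^6$. Let $r\ge N+m+T$. Fix distinct weights on $PG(r-1,2)$ and a family $\F$ of size $k$.

\medskip\noindent\textbf{The embedding.} Take a binary representation of $H(T,\ell,N)$ and apply a uniformly random linear map to $\GF^r$. Call the result $\varphi:E\to\GF^r$. The vectors of each claw sum to $\varphi(e_\infty)$, and the edges of any independent set receive mutually independent uniform vectors.

We say that $\varphi$ is \emph{faithful on $Y$} if it is a matroid isomorphism from $Y$ onto a subset of $PG(r-1,2)$. The hat has rank at most $N+m$, so
\begin{equation}\label{eq:faithful}
\Pr[\varphi\text{ is not faithful on }E]\le2^{N+m-r}\le2^{-T}.
\end{equation}
Let $\F_\varphi(X,Y,x)$ be the preimage in $X$ of $\F(\varphi(X),\varphi(Y),\varphi(x))$ if $\varphi$ is faithful on $Y$, and let it be empty otherwise. The words \emph{forbids}, \emph{open} and \emph{survives} now refer to $\F_\varphi$.

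\medskip\noindent\textbf{The blocks.} Fix disjoint sets $P_1,\dots,P_T$ of $\ell$ pendant edges each. Let $B_j$ consist of a uniform $T$-subset of $C_j$ and a uniform $T$-subset of $P_j$, listed together in a uniformly random order. These choices are independent of each other and of $\varphi$. A \emph{clash} occurs if, for some $j$, one edge forbids another in the deletion sequence $B_j$ of $X_0\cup B_j$.

\medskip\noindent\textbf{The guard.} If $\varphi$ is not faithful on $X_0$, let $w$ be empty. Otherwise label $X_0$ by $\varphi$, so that $\Lambda=\varphi(X_0)$. For $V\subseteq\Lambda$ and $\beta\in(\GF^r)^{2T}$, put
\[
\Phi(V,\beta)=\bigcup_{a=1}^{2T}\F\big(V,\ \Lambda\cup\{\beta_a,\dots,\beta_{2T}\},\ \beta_a\big)
\]
if $\Lambda$ and the entries of $\beta$ are together linearly independent, and $\Phi(V,\beta)=\emptyset$ otherwise. Call $z\in V$ \emph{popular at $V$} if $z\in\Phi(V,\beta)$ with probability more than $2^{-9}/m$ for a uniform $\beta$. Since $|\Phi(V,\beta)|\le2Tk$, at most $2^{10}kTm$ vectors are popular at $V$.

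Strip the claws until time $\tau$, and write $V_i=\varphi(X_i)$. After $w_1,\dots,w_i$ have been deleted, guard the vectors popular at $V_i$ and the vectors in $\bigcup_{h\le i}\F(V_i,V_{h-1},\varphi(w_h))$. This guard has size at most $K$, and it depends only on $\Lambda$ and the deleted labels. It ensures that no stripped edge forbids another. Call $C_j$ \emph{spoiled} if an edge of $B_j$ forbids a stripped edge in the deletion sequence $(B_j,w)$ of $X_0\cup B_j$.

\medskip
Fix an edge $c_j$ in each claw, and regard the zero vector as the lightest vector.

\begin{lemma}\label{lem:good}
With probability at least $e^{-T/4}/(8T)$, all of the following hold.
\begin{enumerate}
\item $\varphi(e_\infty)$ is at least as heavy as each $\varphi(c_j)$.
\item At least $T/2$ claws are open.
\item There is no clash.
\item $e_\infty$ survives $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $T+1$ vectors in (1) are independent and identically distributed, so (1) has probability at least $1/(T+1)$.

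For (2), fix $\varphi$ and $j$. Consider the route that deletes the edges of the other blocks in a uniformly random order, and then deletes $B_j$. Each of these two phases has at most $2T^2=\ell$ steps. Suppose that $i$ steps of the current phase remain, and condition only on the sequence deleted so far. Take a remaining edge in one of the sets $C_h$ or $P_h$ involved in this phase. If $a$ edges of that set are gone, the edge is deleted next with probability
\[
\frac{T-a}{\ell-a}\cdot\frac1i\le\frac{T}{\ell i}.
\]
So $e_\infty$ forbids an edge of this route with probability at most
\[
2\cdot\frac{kT}{\ell}(1+\ln\ell)\le\frac{k\tau}{T}=\frac14.
\]
By Markov's inequality, (2) has probability at least $1/2$ for every $\varphi$. Hence (1) and (2) hold together with probability at least $1/(4T)$.

For (3), fix the blocks and two edges $x,x'$ of $B_j$, with $x$ listed first. Let $Y$ and $X$ be their respective views. The set $Y$ is independent, so its vectors are exchangeable. Every edge of $X$ is therefore equally likely to lie in $\F_\varphi(X,Y,x)$. Since $|X|\ge|X_0|\ge N$, the edge $x$ forbids $x'$ with probability at most $k/N$. There are at most $2T^3$ such pairs, so a clash has probability at most $2kT^3/N\le1/(8T)$.

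Thus (1)--(3) hold with probability at least $1/(8T)$. They do not depend on the clocks, so Lemma \ref{lem:strip}(1) gives (4) with conditional probability at least $e^{-k\tau}=e^{-T/4}$.
\end{proof}

\begin{lemma}\label{lem:bad}
The probability that $\varphi$ is faithful on $X_0$, and that at least $T/4$ claws are unfinished or at least $T/4$ claws are spoiled, is at most $(2^9T+2)\,2^{-T}$.
\end{lemma}
\begin{proof}
First condition on the blocks and on $\Lambda$, where $\Lambda$ is a linearly independent set of size $|X_0|$. The labeling of $X_0$ is then a uniform bijection, and the guard is fixed. Also $n_0=N-T^2\ge N/2$. By Lemma \ref{lem:strip}(2), at least $T/4$ claws are unfinished with probability at most
\[
2^T(2^{-9}+2^{-9})^{T/4}=2^{-T}.
\]

For the spoiled claws, condition instead on the blocks as \emph{unordered} sets, on a faithful restriction of $\varphi$ to $X_0$, and on the clocks. This determines $w$, and hence the set
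\[
\B=\{\beta:\ \varphi(w_i)\in\Phi(V_{i-1},\beta)\text{ for some }i\}.
\]
At most $m$ edges are stripped, and none is popular when it is deleted. So $\B$ has density $\delta\le2^{-9}$.

Let $\beta^{j}$ be the tuple of vectors of $B_j$, in its order. If $\beta^j\in\B$ we call $j$ \emph{bad}. When $\varphi$ is faithful on $X_0\cup B_j$, the claw $C_j$ is spoiled exactly when $j$ is bad. We use badness as the meaning of \emph{spoiled} when $\varphi$ is not faithful on $X_0\cup B_j$, a case that \eqref{eq:faithful} will discard.

The set $X_0+e_\infty$ is independent, so $u=\varphi(e_\infty)$ is still uniform. Given $u$, the only constraint on the vectors of $B_j$ is that its $T$ claw edges sum to
\[
\sigma_j=u+\sum_{x\in C_j\cap X_0}\varphi(x).
\]
These edges occupy a uniform set of positions in the block. Hence, given $u$, the tuples $\beta^j$ are independent, and $\beta^j$ has distribution $\mu_{\sigma_j}$.

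Each $\sigma_j$ is uniform. By Lemma \ref{lem:hash} and Chebyshev's inequality, the probability that $\mu_{\sigma_j}(\B)>2^{-8}$ for some $j$ is at most $T\cdot2^{18}\delta\,2^{-T}\le2^9T\,2^{-T}$. For every other value of $u$, at least $T/4$ indices are bad with probability at most $2^T(2^{-8})^{T/4}=2^{-T}$. Adding the three bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:binary}
There is a constant $c>0$ with the following property. For every $r\ge2$ and every choice of distinct weights on $PG(r-1,2)$, an algorithm with Forbidden Sets of size $k$ on this instance has $k\ge c\,r^{1/7}/\log r$. This holds even if the algorithm knows the matroid and the weights in advance.
\end{theorem}
\begin{proof}
Let $k$ be large and $r\ge N+m+T$, and run the experiment with the family $\F$ of the algorithm. Since $e^{-1/4}>1/2$, we have
\[
\frac{e^{-T/4}}{8T}>(2^9T+3)\,2^{-T}.
\]
By \eqref{eq:faithful} and Lemmas \ref{lem:good} and \ref{lem:bad}, there is an outcome in which $\varphi$ is faithful on $E$, properties (1)--(4) hold, fewer than $T/4$ claws are unfinished, and fewer than $T/4$ are spoiled.

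Give each edge the weight of its image. By Lemma \ref{lem:safe}, $\F_\varphi$ is a safe family on the hat. Every circuit through $e_\infty$ contains a lighter edge $c_j$, so $e_\infty\in\MWB(E)$. Among the $T/2$ or more open claws, some $C_j$ is finished and not spoiled. There is no clash, and no stripped edge forbids another, so no edge forbids another in $(B_j,w)$. Lemma \ref{lem:route} now says that $\F_\varphi$ is not safe, a contradiction.

Hence $r<N+m+T=O(k^7\log^6k)$ for large $k$. A family of size $k$ is also a family of any larger size, and size $0$ is impossible for $r\ge2$, since a circuit arriving in increasing order of weight after an empty sample would be forced. The theorem follows.
\end{proof}

In particular, Theorem \ref{thm:stv} cannot certify a ratio better than $O(r^{-1/7}\log r)$ on $PG(r-1,2)$, whereas the ratio $1/e$ is attainable there \cite{ABHM,BDLSV,Huang}.

\subsection{An Upper Bound for All Matroids}
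The choice $\F(X,Y,u)=\MWB(X)$ forces at most one element, so size $r$ always suffices. To do better, we limit the number of forced elements and exclude short circuits separately.

\begin{theorem}\label{thm:upper}
For every integer $q\ge1$, there is an oracle algorithm with Forbidden Sets of size $\lceil r/q\rceil+q2^q$ on every matroid of rank $r$. Taking $q=\lceil\frac12\log_2r\rceil$ gives size $O(r/\log r)$ for $r\ge2$.
\end{theorem}
\begin{proof}
The \emph{color in $X$} of the $i$-th heaviest element of $\MWB(X)$ is $i\bmod q$. For $u\in\MWB(Y)$ and $1\le i\le q$, consider the subsets of $Y-u$ that span $u$ and have at most $q2^{i-1}$ elements. Let $D_i(Y,u)$ be one whose lightest element is heaviest, with ties broken by names, or $\emptyset$ if there is none.

Let $\F(X,Y,u)$ consist of the elements of $\MWB(X)$ whose color in $X$ equals the color of $u$ in $Y$, together with $X\cap\bigcup_iD_i(Y,u)$. This family has the stated size and can be computed with the oracle. The algorithm accepts exactly the forced elements, so we must show that they are independent.

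Two forced elements have different colors in their own views, so at most $q$ elements are forced. Also, if $u$ is forced and has view $Y$, then every $D_i(Y,u)$ lies in $S$. Suppose that forced elements $x_1,\dots,x_s$ form a circuit, listed from the last arrival to the first. Let $Y_i$ be the view of $x_i$, let $D_i=D_i(Y_i,x_i)$, and let $\theta$ be the smallest weight on the circuit.

We claim that $D_i$ spans $x_i$ and has all weights at least $\theta$. If this holds for all smaller indices, then $x_i$ is spanned by
\[
\{x_{i+1},\dots,x_s\}\cup D_1\cup\dots\cup D_{i-1}.
\]
This is a subset of $Y_i-x_i$ with at most $q+q(2^{i-1}-1)=q2^{i-1}$ elements, all of weight at least $\theta$. The claim follows from the choice of $D_i$.

Now take the element $x_i$ of weight $\theta$. It is spanned by heavier elements of its view, so it is not forced. This is a contradiction.
\end{proof}

\subsection{Size One on a Known Graph}
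Finally, we show that the size $2$ of \cite{STV} is optimal when the graph is known. We use the weighted graph with which Park \cite{Park} excluded Strong Forbidden Sets of size $1$.

\begin{theorem}\label{thm:one}
Let $a_1,a_2,a_3$ form a triangle, and let $b_i$ be parallel to $a_i$. Give $a_i$ weight $i$ and $b_i$ weight $i+3$. No algorithm has Forbidden Sets of size $1$ on this graphic matroid.
\end{theorem}
\begin{proof}
Suppose that $\F$ is a safe family of size $1$. Put $A=\{a_1,a_2,a_3\}$, so that $\MWB(A)=\{a_2,a_3\}$, and put $G_i(X)=\F(X,A+b_i,b_i)$. We write a run as its sample, followed by the next arrivals in forward order. In each run below, the first arrival after the sample is forced.

Let $\{i,j\}=\{2,3\}$. The run $(a_1,a_j\mid a_i,b_i)$ shows that $G_i(A)=\{a_i\}$. The run $(a_1\mid a_i,a_j,b_i)$ then shows that $G_i(\{a_1,a_i\})=\{a_i\}$. So in the run $(a_i\mid a_1,a_j,b_i)$ both $a_1$ and $b_i$ are forced, and $a_j$ cannot be. This means that
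\begin{equation}\label{eq:one}
\F(\{a_1,a_i\},A,a_j)=\{a_1\}
\end{equation}
for both choices of $(i,j)$.

Choose $(i,j)$ with $a_j\notin G_1(A)$. The run $(a_i\mid a_1,a_j,b_1)$ shows that $G_1(\{a_1,a_i\})=\{a_1\}$. In the run $(a_1\mid a_i,a_j,b_1)$, the edges $a_i$ and $b_1$ are therefore forced, and $a_j$ is forced by \eqref{eq:one}. These three edges form a circuit, a contradiction.
\end{proof}

\section{Conclusion}
The size of Forbidden Sets needed on the hardest matroid of rank $r$ lies between $\Omega(r^{1/7}/\log r)$ and $O(r/\log r)$. The lower bound already holds on binary matroids, and it comes from a hat with long claws. We do not know the correct exponent.

Lemma \ref{lem:route} relies on the fact that $\F(X,Y,u)$ does not record the order in which $Y\setminus X$ arrived. The backward analysis behind Theorem \ref{thm:stv} would still work if it did. We leave open whether lists of bounded size exist on every matroid under this more generous definition.

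\end{document}
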